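# Limits of Acceleration for the Chambolle–Pock Algorithm in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated Chambolle–Pock algorithm in 2-convex Banach spaces, due to Hohage and Homann, has an $O(N^{-2})$ error bound that is four times as large as its Hilbert space counterpart. We show that this factor is asymptotically sharp, even in a smooth space arbitrarily close to a Hilbert space. The result covers all predetermined parameter choices with extrapolation in $[0,1]$ and a given bound on the product of the step sizes, provided that the primal step size jumps upwards in only a vanishing fraction of the iterations. For Euclidean data spaces and general linear methods with predetermined coefficients, the sharp factor is two. We also show that the Bregman convexity condition behind the acceleration cannot be replaced by ordinary strong convexity. In $\ell^r$, $1<r<2$, the accelerated rule may then converge only logarithmically. Among rules with nonincreasing primal steps and bounded step size product, the best rate for the Bregman distance is then $N^{-2r/(4-r)}$.

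## 1 Introduction

Let $T:X\to Y$ be a bounded linear operator between real Banach spaces, and let $f$ and $g$ be proper, convex and lower semicontinuous. We consider the problem
$$\min_{x\in X}\ f(x)+g(Tx)$$
and call $(\bar x,\bar p)\in X\times Y^*$ a solution if $-T^*\bar p\in\partial f(\bar x)$ and $T\bar x\in\partial g^*(\bar p)$. For reflexive, smooth and 2-convex spaces $X$ and $Y^*$ with duality mappings $J_X$ and $J_{Y^*}$, Hohage and Homann [10] proposed the following version of the algorithm of Chambolle and Pock [4].

**Algorithm 1.** Given $\tau_k,\sigma_k>0$, $\theta_k\in[0,1]$, $x_0=\hat x_0$ and $p_0$, compute
$$
\begin{aligned}
p_{k+1}&=(\sigma_k\partial g^*+J_{Y^*})^{-1}(J_{Y^*}p_k+\sigma_kT\hat x_k),\\
x_{k+1}&=(\tau_k\partial f+J_X)^{-1}(J_Xx_k-\tau_kT^*p_{k+1}),\\
\hat x_{k+1}&=x_{k+1}+\theta_k(x_{k+1}-x_k).
\end{aligned}
$$

Let $\mathcal B_X$ be the Bregman distance of $\frac12\|\cdot\|_X^2$. The accelerated variant assumes, for some $\gamma>0$, that
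$$f(u)-f(x)\ge\langle u-x,x^*\rangle+\gamma\,\mathcal B_X(u,x)\qquad\text{for all }u,x\text{ and }x^*\in\partial f(x).\tag{B}$$
It uses the rule
$$\theta_k=(1+\mu\tau_k)^{-1/2},\qquad\tau_{k+1}=\theta_k\tau_k,\qquad\sigma_k=\rho/\tau_k\tag{1}$$
with $\mu=\gamma$ and a sufficiently small $\rho>0$. By [10, Theorem 5],
$$\mathcal B_X(\bar x,x_N)\le\frac{4+o(1)}{\gamma^2N^2}\left(\frac{\mathcal B_X(\bar x,x_0)}{\tau_0^2}+\frac{\mathcal B_{Y^*}(\bar p,p_0)}{\rho}\right).\tag{2}$$
In Hilbert spaces one may take $\mu=2\gamma$, and the factor 4 becomes 1. The authors of [10] trace this loss to the asymmetry of $\mathcal B_X$ in one step of their proof. We ask whether a better proof or a better parameter choice can remove it. We also ask whether (B) can be weakened to ordinary strong convexity,
$$f(u)-f(x)\ge\langle u-x,x^*\rangle+\tfrac\gamma2\|u-x\|_X^2\qquad\text{for all }u,x\text{ and }x^*\in\partial f(x).\tag{N}$$
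In Hilbert spaces the two conditions coincide. Our answers are as follows.

* There is a space, arbitrarily close to a Hilbert space, in which (2) is asymptotically optimal among all predetermined parameter choices with $\sigma_k\tau_k\le\rho$ whose primal steps rarely jump upwards (Theorem 6). This includes nonincreasing steps and rules with $o(N)$ restarts. In the same space the Hilbert space rule $\mu=2\gamma$ guarantees no more than $O(1/N)$ (Corollary 7).
* Without any restriction on the parameters, and even for general linear methods with predetermined coefficients, the factor cannot be reduced below 2. The value 2 is attained if $Y$ is Euclidean (Theorem 8).
* Under (N) in $\ell^r$, $1<r<2$, the best rate among rules with $\sigma_j\tau_k\le\rho$ for $j\le k$ is $N^{-2r/(4-r)}$. It is attained by a rule that depends on $N$ (Theorem 9). Rule (1) with fixed $\mu$ and $\tau_0$ may converge only logarithmically (Example 10).

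Later analyses of Bregman primal-dual methods [5, 6] also base acceleration on conditions of type (B), and they give upper bounds. The enlarged step size ranges in [2, 17] concern Hilbert spaces. We are not aware of earlier lower bounds for the constant in (2), or of sharp rates for Algorithm 1 under (N).

Several ingredients come from elsewhere. Huber functions are familiar worst cases for gradient methods [9]. Dragomir et al. [7] obtain lower bounds from nonsmooth limits of Bregman kernels. The waiting phase in our example resembles the stagnation of linearized Bregman iterations [14]. Theorem 8 transfers results of Drori [8] and of Jang, Das Gupta and Ryu [11], so its new content is the reduction. That a kernel with unbounded curvature slows down Bregman methods is known from [1, 12]. The upper bound in Theorem 9 treats Hölder continuity as in Nesterov's universal methods [13].

Section 2 fixes notation and recalls the energy estimate. Section 3 constructs the space and evaluates its resolvents. The lower bounds under (B) are proved in Section 4, and Section 5 deals with (N).

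## 2 Preliminaries

**Bregman distances.** As in [10], $X$ and $Y^*$ are reflexive, smooth and 2-convex. Thus
$$\mathcal B_X(u,x)=\tfrac12\|u\|^2-\tfrac12\|x\|^2-\langle u-x,J_Xx\rangle\ge\tfrac{C_X}2\|u-x\|^2$$
for some $C_X\in(0,1]$, and likewise for $Y^*$. We abbreviate
$$E_k=\mathcal B_X(\bar x,x_k),\qquad D_k=\mathcal B_{Y^*}(\bar p,p_k).$$
Euclidean norms are denoted by $|\cdot|$. The indicator function of a closed convex set $K$ is $\chi_K$, and the Euclidean projection onto $K$ is $P_K$.

**Guarantees.** Fix $\gamma,L>0$, the spaces, a method and $N$. A pair $a,b\ge0$ is a *guarantee* if
$$E_N\le aE_0+bD_0$$
holds whenever $\|T\|\le L$ and $f$ satisfies (B), for every $g$, every solution and all starting points.

**Linear methods.** For Euclidean $Y$, a *linear method* is an iteration
$$p_{k+1}=(\sigma_k\partial g^*+I)^{-1}(y_k),\qquad x_{k+1}=(\partial f+\kappa_kJ_X)^{-1}\Big(\sum_{j\le k}\alpha_{kj}J_Xx_j+T^*y_k'\Big).\tag{3}$$
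Here $y_k$ is a linear combination of $p_0,\dots,p_k,Tx_0,\dots,Tx_k$, and $y_k'$ is a linear combination of these vectors and $p_{k+1}$. All coefficients, including $\sigma_k>0$ and $\kappa_k\ge0$, are fixed in advance. They may depend on $N,\gamma,L$ and the spaces. Algorithm 1 with any predetermined parameters is a linear method with $\kappa_k=1/\tau_k$.

**The energy estimate.** Rule (1) gives
$$\frac1{\tau_{k+1}}-\frac1{\tau_k}=\frac{\mu}{1+\sqrt{1+\mu\tau_k}}.\tag{4}$$
For bounded $\mu\tau_0$ it follows that $\tau_k=O(1/(\mu k))$ and $1/\tau_N=1/\tau_0+\mu N/2+O(\mu\log N)$.

The next lemma is the computation of [4, 10] with the dissipation term retained. We use the step size condition $\rho\|T\|^2\le C_XC_{Y^*}$, which is the one needed in the proof of [10, Theorem 5].

**Lemma 1.** *Run Algorithm 1 with rule (1) and $\rho\|T\|^2\le C_XC_{Y^*}$. Let $w_k\in\partial f(x_k)$ be the subgradient produced by the primal step, and put $G_k=\langle x_k-\bar x,w_k+T^*\bar p\rangle$. Then*
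$$\frac{\rho}{\tau_N^2}E_N+\sum_{k=0}^{N-1}\sigma_k(G_{k+1}-\mu E_{k+1})\le\frac{\rho}{\tau_0^2}E_0+D_0.$$

**Proof.** Put $\omega_k=\sigma_k/\tau_k=\rho/\tau_k^2$, so that $\omega_{k+1}-\omega_k=\mu\sigma_k$. The three-point identity and the monotonicity of $\partial g^*$ give
$$
\begin{aligned}
E_k-E_{k+1}-\mathcal B_X(x_{k+1},x_k)&=\tau_kG_{k+1}+\tau_k\langle T(x_{k+1}-\bar x),p_{k+1}-\bar p\rangle,\\
D_k-D_{k+1}-\mathcal B_{Y^*}(p_{k+1},p_k)&\ge-\sigma_k\langle T(\hat x_k-\bar x),p_{k+1}-\bar p\rangle.
\end{aligned}
$$
Multiply the first line by $\omega_k$ and add the second. Let $c_k=\sigma_{k-1}\langle T(x_k-x_{k-1}),p_k-\bar p\rangle$, where all terms containing $x_0-x_{-1}$ are read as zero. Since $\sigma_k\theta_{k-1}=\sigma_{k-1}$, the terms containing $T$ add up to
$$c_{k+1}-c_k-\sigma_{k-1}\langle T(x_k-x_{k-1}),p_{k+1}-p_k\rangle.$$
By Young's inequality and the step size condition, every $v\in Y^*$ satisfies
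$$\sigma_{k-1}|\langle T(x_k-x_{k-1}),v\rangle|\le\omega_{k-1}\mathcal B_X(x_k,x_{k-1})+\tfrac{C_{Y^*}}2\|v\|^2.$$
Apply this with $v=p_{k+1}-p_k$ and sum over $k<N$. Then apply it with $k=N$ and $v=p_N-\bar p$ to absorb $c_N$. We obtain
$$\sum_{k<N}\sigma_kG_{k+1}\le D_0+\sum_{k<N}\omega_k(E_k-E_{k+1}),$$
and summation by parts gives the claim. ∎

**Remark 2.** Under (B) we have $G_k\ge\gamma\big(E_k+\mathcal B_X(x_k,\bar x)\big)$. If $\rho L^2\le C_XC_{Y^*}$, rule (1) with $\mu=\gamma$ therefore has the guarantee
$$a=\tau_N^2/\tau_0^2,\qquad b=\tau_N^2/\rho,$$
which yields (2). By (4), uniformly for $\tau_0\le1/\gamma$,
$$\sqrt a+\frac{\gamma N}2\sqrt{\rho b}\to1\qquad(N\to\infty).\tag{5}$$
Varying $\tau_0$ trades $a$ against $b$ along this curve.

Suppose that $\mathcal B_X(x,u)\ge s\,\mathcal B_X(u,x)$ for all $u,x$, where $s$ is the symmetry coefficient of [3]. Then $\mu=(1+s)\gamma$ is allowed, and 4 becomes $4/(1+s)^2$. A space in which 4 is sharp must therefore have $s=0$.

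## 3 A space close to a Hilbert space and its resolvents

Let $\mathcal F_n$ be the set of convex functions on $\mathbb R^n$ with 1-Lipschitz gradient. We first show that a small perturbation of the Hilbert norm suffices to reproduce the conjugate of every such function.

**Lemma 3.** *For every $\eta>0$ there is a smooth norm $\|\cdot\|$ on a separable Hilbert space with*
$$|x|^2\le\|x\|^2\le(1+2\eta)|x|^2,\qquad C_X\ge(1+2\eta)^{-1},\tag{6}$$
*such that the resulting space $X=X_\eta$ has the following property. For every $n$ and $\varphi\in\mathcal F_n$ there are orthogonal summands $\mathbb R\times\mathbb R^n$ of $X_\eta$ and numbers $t_l,c_l$, $l\in\mathbb N$, for which the conjugates $\varphi_l$ of*
$$\psi_l(u)=\tfrac12\|(t_l,u)\|^2-c_l$$
*satisfy $\varphi_l\to\varphi$ and $\nabla\varphi_l\to\nabla\varphi$ locally uniformly.*

**Proof.** Let $h(u)=\max_{i\le m}(\langle e_i,u\rangle+d_i)$ with $e_i\in\mathbb Q^n$ and $d_i\in\mathbb Q$. For integers $j\ge2$ define on $\mathbb R\times\mathbb R^n$
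$$\Lambda_i(t,u)=t+\frac{\langle e_i,u\rangle+d_it/j}{\eta j},\qquad
\|(t,u)\|_{h,j}^2=t^2+|u|^2+\eta\Big(\sum_{i\le m}|\Lambda_i(t,u)|^{j^3}\Big)^{2/j^3}.$$
The last term is convex and continuously differentiable. It equals $\eta\,(1+O(j^{-3}))\max_i\Lambda_i^2$. Hence the norm inequalities in (6) hold for large $j$. Moreover,
$$\tfrac12\|(j,u)\|_{h,j}^2-\tfrac{1+\eta}2j^2=\tfrac12|u|^2+h(u)+O(1/j)\tag{7}$$
locally uniformly in $u$.

Let $X_\eta$ be the $\ell^2$-sum of these countably many spaces, taken over all $n$, all $h$ and all $j$ for which the norm inequalities hold. It is smooth and isomorphic to a Hilbert space. Since $\|\cdot\|^2-|\cdot|^2$ is convex, $\mathcal B_X(u,x)\ge\frac12|u-x|^2$. This gives the bound on $C_X$.

Now let $\varphi\in\mathcal F_n$. Then $\varphi^*-\frac12|\cdot|^2$ is proper, convex and lower semicontinuous, so it is an increasing limit of finite maxima of affine functions. Each such maximum is a locally uniform limit of maxima with rational coefficients.

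For these convex functions, increasing convergence and locally uniform convergence both imply epi-convergence. Conjugation preserves epi-convergence, and epi-convergence to a finite convex limit is locally uniform [16, 7.4, 7.17, 11.34]. Together with (7) and a diagonal argument, this gives $\varphi_l\to\varphi$ locally uniformly. The $\psi_l$ are strongly convex, so the $\varphi_l$ are differentiable. Their gradients converge locally uniformly by [15, Theorem 25.7]. ∎

On the affine sections of Lemma 3 the resolvents are explicit. This reduces the search for lower bounds to a recursion in $\mathbb R^n$.

**Lemma 4.** *Let $(a,b)$ be a guarantee for a linear method on $X=X_\eta$, $Y=\mathbb R^n$. Let $K\subset\mathbb R^n$ be closed and convex, let $\bar p\in K$, and let $\varphi\in\mathcal F_n$ attain its minimum at $\bar\zeta=-L\bar p/\gamma$. Starting from any $p_0,\zeta_0\in\mathbb R^n$, define*
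$$u_k=\nabla\varphi(\zeta_k),\qquad p_{k+1}=P_K(y_k),\qquad(\gamma+\kappa_k)\zeta_{k+1}=\sum_{j\le k}\alpha_{kj}\zeta_j+Ly_k',\tag{8}$$
*where $y_k,y_k'$ are formed as in (3) with $Lu_j$ in place of $Tx_j$. Then*
$$\varphi(\zeta_N)-\min\varphi\le a\,\big(\varphi(\zeta_0)-\min\varphi\big)+\tfrac b2|p_0-\bar p|^2.\tag{9}$$

**Proof.** Take $\psi_l,\varphi_l$ from Lemma 3. Let $A_l=\{(t_l,u):u\in\mathbb R^n\}$ in the corresponding summand, and put $\bar u_l=\nabla\varphi_l(\bar\zeta)$. Then $\bar u_l\to0$. Define $T(t,u)=Lu$ on this summand and $T=0$ on the others, and let
$$f=\tfrac\gamma2\|\cdot\|^2+\chi_{A_l},\qquad g^*=\chi_K+L\langle\bar u_l,\cdot\rangle.$$
By (6), $\|T\|\le L$. The function $f$ satisfies (B). Since $\gamma\nabla\psi_l(\bar u_l)=-L\bar p$, the point $\bar x=(t_l,\bar u_l)$ and $\bar p$ form a solution.

Start at $x_0=(t_l,\nabla\varphi_l(\zeta_0))$. All primal iterates have the form $x_k=(t_l,u_k^l)$. The restriction of $J_Xx_k$ to the directions of $A_l$ is $\zeta_k^l=\nabla\psi_l(u_k^l)$. In these variables, (3) becomes (8) with $\varphi_l$ in place of $\varphi$ and $P_K(y_k-\sigma_kL\bar u_l)$ in place of $P_K(y_k)$. By induction on $k$, the iterates converge to those of (8) as $l\to\infty$. Finally,
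$$E_k=\varphi_l(\zeta_k^l)-\varphi_l(\bar\zeta)-\langle\bar u_l,\zeta_k^l-\bar\zeta\rangle\to\varphi(\zeta_k)-\min\varphi.$$
Passing to the limit in the guarantee gives (9). ∎

## 4 Lower bounds for the accelerated algorithm

For given parameters of Algorithm 1 put
$$W_k=\prod_{i=k}^{N-1}(1+\gamma\tau_i)^{-1}.$$
Thus $W_N=1$ and $W_{k+1}-W_k=\gamma\tau_kW_k$.

We use one family of scalar examples. In it, the primal iterate waits at the solution until a prescribed step $n$, while the dual error stays constant. The dual error is then converted into primal error, which afterwards decays by the factor $W_n$. For a quadratic kernel, that factor would be $W_n^2$.

**Lemma 5.** *Let $(a,b)$ be a guarantee for Algorithm 1 on $X=X_\eta$, $Y=\mathbb R$, with arbitrary predetermined parameters. Then the following hold.*

(i) *$a\ge W_0$.*

(ii) *$L\tau_nW_n\le\sqrt b$ for $0\le n<N$.*

(iii) *Suppose that $\sigma_k\tau_k\le\rho$ for all $k$. If $m\ge3$, $n+m\le N$ and $\rho L^2mW_n\ge1$, then*
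$$\Big(1-\frac2m\Big)\,W_n\min_{n\le k<n+m}\tau_k^2\le\rho b.$$

**Proof.** We apply Lemma 4 with $\bar p=0$ and
$$\varphi(\zeta)=\begin{cases}0,&\zeta\le0,\\ \zeta^2/2,&0\le\zeta\le1,\\ \zeta-1/2,&\zeta\ge1.\end{cases}$$

For (i), take $K=\{0\}$ and $p_0=0$. Then $\zeta_N=W_0\zeta_0$. Letting $\zeta_0\to\infty$ in (9) gives $a\ge W_0$.

For (ii) and (iii), take $K=(-\infty,0]$ and write $q_k=-p_k$ and $v_k=W_k\zeta_k$. Recursion (8) reads
$$q_{k+1}=(q_k-\sigma_kL\hat u_k)_+,\qquad v_{k+1}=v_k+L\tau_kW_kq_{k+1},$$
where $\hat u_0=u_0$ and $\hat u_{k+1}=u_{k+1}+\theta_k(u_{k+1}-u_k)$. In particular, $(v_k)$ is nondecreasing.

Given $n$ and $R>0$, start from
$$q_0=R,\qquad v_0=-LR\sum_{k<n}\tau_kW_k.$$
By induction, $v_k\le0$, $u_k=0$ and $q_{k+1}=R$ for all $k\le n$. Hence $v_n=0$ and $v_{n+1}=LR\tau_nW_n$.

Suppose that $R$ is so large that $v_{n+1}\ge1$. For $k>n$ we then have $\zeta_k\ge v_k\ge1$, so $u_k=1$. It follows that $\hat u_{n+1}\le2$ and $\hat u_k=1$ for $k>n+1$. Since $\varphi(\zeta_0)=0$ and $\zeta_N=v_N$, inequality (9) becomes
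$$2v_N-1\le bR^2.\tag{10}$$
The choice $R=1/(L\tau_nW_n)$ proves (ii).

For (iii), let $\tau=\min_{n\le k<n+m}\tau_k$ and $R=mL\rho/\tau$. Then $v_{n+1}\ge\rho L^2mW_n\ge1$. For $n\le k<n+m$ we have $\sigma_k\le\rho/\tau$, and therefore
$$q_{n+1+i}\ge\frac{L\rho}{\tau}(m-1-i),\qquad0\le i<m.$$
Consequently,
$$v_N\ge L\sum_{i=0}^{m-1}\tau_{n+i}W_{n+i}\,q_{n+1+i}\ge\rho L^2W_n\frac{m(m-1)}2.$$
Insert this in (10) and use $1\le\rho L^2mW_n$ to get
$$\rho L^2W_n\,m(m-2)\le b\,\frac{m^2L^2\rho^2}{\tau^2}.$$
This is (iii). ∎

We can now show that the whole trade-off curve (5) is optimal.

**Theorem 6.** *For all $\lambda,\varepsilon>0$ there are $\nu>0$ and $N_0$ with the following property. Let $X=X_\eta$ for any $\eta>0$, let $Y=\mathbb R$, $\rho L^2=\lambda$ and $N\ge N_0$. Suppose that the predetermined parameters of Algorithm 1 satisfy*

* *$\sigma_k\tau_k\le\rho$ and $\theta_k\in[0,1]$ for all $k$,*
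* *$\tau_{k+1}\le(1+\nu)\tau_k$ for all but at most $\nu N$ indices $k$.*

*Then every guarantee $(a,b)$ satisfies*
$$\sqrt a+\frac{\gamma N}2\sqrt{\rho b}\ge1-\varepsilon.$$
*In particular, for nonincreasing primal steps and $a\to0$, we have $b\ge(4-o(1))/(\rho\gamma^2N^2)$.*

**Proof.** Put $\beta=\frac\gamma2\sqrt{\rho b}$. We may assume $\varepsilon<1$ and $N\beta\le1$. By Lemma 5(ii),
$$W_{k+1}-W_k\le\frac{\gamma\sqrt b}{L}\le\delta:=\frac2{N\sqrt\lambda}.\tag{11}$$
Let $w=(\varepsilon/4)^2$. Fix an integer $m\ge3$ with $\lambda mw\ge2$ and $(1-2/m)^{-1/2}\le1+\varepsilon/8$. Take $N_0\ge m$ so large that $m\delta\le w/2$.

Let $k_0$ be the least index $k\ge m$ with $W_k\ge w$. By (11) and Lemma 5(i),
$$W_{k_0}\le a+w+m\delta.$$
For $k_0\le k<N$, inequality (11) also gives
$$W_{k-m}\ge(1-m\delta/w)\,W_k\ge w/2.$$
Thus Lemma 5(iii) applies with $n=k-m$.

Call such a $k$ *regular* if $\tau_{j+1}\le(1+\nu)\tau_j$ for all $k-m\le j<k$. For regular $k$ we have $\tau_k\le(1+\nu)^m\min_{k-m\le j<k}\tau_j$. Hence
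$$\tau_k\sqrt{W_k}\le\kappa\sqrt{\rho b},\qquad\kappa=(1+\nu)^m\Big(1-\frac2m\Big)^{-1/2}\Big(1-\frac{m\delta}w\Big)^{-1/2},$$
and so
$$\sqrt{W_{k+1}}-\sqrt{W_k}\le\frac{W_{k+1}-W_k}{2\sqrt{W_k}}=\frac\gamma2\tau_k\sqrt{W_k}\le\kappa\beta.$$
At most $m\nu N$ indices are not regular. For each of them the same increment is at most $\delta/(2\sqrt w)$, by (11).

Summing from $k_0$ to $N-1$ and using $W_N=1$ and $N\beta\le1$, we find
$$1\le\sqrt a+N\beta+\sqrt w+\sqrt{m\delta}+(\kappa-1)+\frac{m\nu}{\sqrt{\lambda w}}.$$
For small $\nu$ and large $N_0$, each of the last four terms is at most $\varepsilon/4$. ∎

Part (i) of Lemma 5 has two further consequences.

**Corollary 7.** *Let $X=X_\eta$ and $Y=\mathbb R$.*

(i) *For rule (1) with fixed $\mu$ and $\tau_0$, there is $c>0$ such that every guarantee has $a\ge cN^{-2\gamma/\mu}$. Thus the order $N^{-2}$ is lost for every $\mu>\gamma$, and $\mu=2\gamma$ gives $a\ge c/N$.*

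(ii) *For constant steps, every guarantee has $a\ge(1+\gamma\tau)^{-N}$, even if $g^*$ is also required to satisfy (B). Thus the smallest contraction factor $1/(1+\gamma\tau)$ in [10, Theorem 6] cannot be improved for the step sizes used there.*

**Proof.** For (i), equation (4) gives $\sum_{k<N}\tau_k=\frac2\mu\log N+O(1)$, and $W_0\ge\exp(-\gamma\sum_{k<N}\tau_k)$. For (ii), the example proving Lemma 5(i) has $g^*=\chi_{\{0\}}$, which satisfies (B) with any constant. ∎

We now drop all restrictions on the parameters. For $M\ge1$ define
$$s_0=1,\qquad s_{i+1}=\tfrac12\Big(1+\sqrt{1+4s_i^2}\Big),\qquad\vartheta_M=\tfrac12\Big(1+\sqrt{1+8s_{M-1}^2}\Big).$$
Then $\vartheta_M^2\sim M^2/2$. We use two published results.

* **Drori [8].** Consider any deterministic method that starts at $0\in\mathbb R^n$, $n\ge M+2$, and makes $M$ first-order oracle calls. Its worst-case error $\varphi(\zeta_M)-\min\varphi$, over all $\varphi\in\mathcal F_n$ with a minimizer of norm at most 1, is at least $1/(2\vartheta_M^2)$.
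* **Jang, Das Gupta and Ryu [11].** Let $F$ be the sum of a convex function with $L_F$-Lipschitz gradient and a closed proper convex function on a Euclidean space, with minimizer $\bar p$. The fixed-coefficient method OptISTA uses $M$ gradient steps and $M$ proximal steps. It returns $p$ with $F(p)-F(\bar p)\le L_F|p_0-\bar p|^2/(2(\vartheta_M^2-1))$.

**Theorem 8.** *Let $N\ge2$ and $Y=\mathbb R^n$.*

(i) *If $X=X_\eta$ and $n\ge N+2$, every guarantee of every linear method satisfies*
$$a+\frac{\gamma^2}{L^2}\,b\ge\frac1{\vartheta_N^2}=\frac{2-o(1)}{N^2}.$$

(ii) *For every $X$ as in Section 2, some linear method has the guarantee*
$$a=0,\qquad\frac{\gamma^2}{L^2}\,b=\frac1{C_X(\vartheta_{N-1}^2-1)}=\frac{2+o(1)}{C_XN^2}.$$

By (6), the leading constants in (i) and (ii) agree as $\eta\to0$.

**Proof.** (i) Apply Lemma 4 with $K=\mathbb R^n$ and $p_0=\zeta_0=0$. Each $\zeta_{k+1}$ is then a fixed linear combination of $\nabla\varphi(\zeta_0),\dots,\nabla\varphi(\zeta_k)$, so Drori's bound applies to $\zeta_N$. If $\varphi$ has a minimizer $\bar\zeta$ with $|\bar\zeta|\le1$, take $\bar p=-\gamma\bar\zeta/L$. Then $\varphi(0)-\min\varphi\le\frac12$ and $|\bar p|\le\gamma/L$. The right-hand side of (9) is therefore at most $\frac12(a+\gamma^2b/L^2)$.

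(ii) By (B), $\partial f$ is strongly monotone with constant $\gamma C_X$. Hence $p\mapsto f^*(-T^*p)$ has the gradient $-T(\partial f)^{-1}(-T^*p)$, which is Lipschitz continuous with constant $L^2/(\gamma C_X)$. Run $N-1$ steps of OptISTA on
$$F(p)=f^*(-T^*p)+g^*(p).$$
From its output $p$, compute $x_N=(\partial f)^{-1}(-T^*p)$. This is a linear method with $\kappa_k=0$. Since $T\bar x\in\partial g^*(\bar p)$, Fenchel's equality and (B) give
$$F(p)-F(\bar p)\ge f(\bar x)-f(x_N)+\langle\bar x-x_N,T^*p\rangle\ge\gamma E_N.$$
The bound for OptISTA now gives the assertion. ∎

For data spaces that are not Euclidean, we do not know whether some method attains the factor 2.

## 5 Strong convexity with respect to the norm

We now assume only (N). Fix $1<r<2$ and $\gamma,L,\rho>0$. Call a problem with its starting points *normalized* if $f$ satisfies (N), $\|T\|\le L$, and some solution has $\|\bar x\|\le1$, $E_0\le1$ and $D_0\le1$.

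If $X$ is $r$-smooth, as $\ell^r$ is, the Xu–Roach inequalities [18] give
$$\|J_Xx-J_Xu\|\le M\max\{\|x\|,\|u\|\}^{2-r}\|x-u\|^{r-1}$$
with a constant $M$ depending only on $X$ and $r$. For $\|\bar x\|\le1$ it follows that
$$\mathcal B_X(\bar x,x)\le M\big(\|x-\bar x\|^r+\|x-\bar x\|^2\big).\tag{12}$$

**Theorem 9.** *The following hold for all large $N$, with constants $C,c>0$ that do not depend on $N$, the problem or the parameters.*

(i) *Let $X$ be $r$-smooth and $\rho L^2\le C_XC_{Y^*}$. Use rule (1) with $\mu=N^{-2(2-r)/(4-r)}$ and $\tau_0=1/\mu$. Let $x^N=\sum_{k<N}\sigma_kx_{k+1}/\sum_{k<N}\sigma_k$. Then every normalized problem satisfies*
$$E_N\le CN^{-2r/(4-r)},\qquad\|x^N-\bar x\|^2\le CN^{-4/(4-r)}.$$

(ii) *Let $X=(\mathbb R^2,\|\cdot\|_r)$ and $Y=\mathbb R$. There is a normalized problem, depending on $N$, with the following property. For all parameters with $\sigma_j\tau_k\le\rho$ whenever $j\le k$, every $x$ in the convex hull of $x_0,\dots,x_N$ satisfies*
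$$\mathcal B_X(\bar x,x)\ge cN^{-2r/(4-r)},\qquad\|x-\bar x\|^2\ge cN^{-4/(4-r)}.$$

The condition in (ii) holds whenever $\tau_k$ is nonincreasing and $\sigma_k\tau_k\le\rho$, so it covers the rule in (i). The problem in (ii) does not depend on the parameters, so these may also be chosen adaptively.

**Proof.** (i) Put $e_k=\|x_k-\bar x\|$. Condition (N) gives $G_k\ge\gamma e_k^2$. For large $N$ we have $\mu M\le\gamma/4$. By (12) and Young's inequality,
$$\mu E_k\le\mu Me_k^r+\tfrac\gamma4e_k^2\le\tfrac\gamma2e_k^2+C\mu^{2/(2-r)}.$$
With $\Sigma=\sum_{k<N}\sigma_k$, Lemma 1 yields
$$\frac\rho{\tau_N^2}E_N+\frac\gamma2\sum_{k<N}\sigma_ke_{k+1}^2\le\rho\mu^2+1+C\mu^{2/(2-r)}\Sigma.$$
By (4), $\mu(1+k/3)\le1/\tau_k\le\mu(1+k/2)$. Hence
$$\tau_N^{-2}\asymp\mu^2N^2=N^{2r/(4-r)},\qquad\Sigma\asymp\mu N^2=N^{4/(4-r)}=\mu^{-2/(2-r)}.$$
The right-hand side of the previous inequality is thus bounded. Both estimates follow, the second by Jensen's inequality.

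(ii) Let $\phi(t)=\frac12\|(1,t)\|_r^2$, so that $\phi'(t)=(1+t^r)^{2/r-1}t^{r-1}$ for $t\ge0$. On $(0,1]$ we have
$$t^{r-1}\le\phi'(t)\le2t^{r-1},\qquad\phi''(t)\ge(r-1)t^{r-2}.\tag{13}$$
Define $d>0$ by
$$d^{4-r}=\frac{r-1}{2\gamma^2\rho(N+1)^2}.$$
Put $f(1,t)=\frac\gamma2t^2$ for $0\le t\le d$, and $f=+\infty$ elsewhere. Let $T(s,t)=2\gamma d\,t$ and $g^*=\chi_{(-\infty,0]}$. Then $f$ satisfies (N), and $\bar x=(1,0)$, $\bar p=0$ is a solution. Start at $x_0=(1,d)$ and $p_0=-1$. For large $N$ this problem is normalized.

Write $x_k=(1,t_k)$, $\hat x_k=(1,\hat t_k)$ and $q_k=-p_k\ge0$. Then $q_{k+1}=(q_k-2\gamma d\,\sigma_k\hat t_k)_+$, and $t_{k+1}$ minimizes
$$\phi(t)+\tfrac{\gamma\tau_k}2t^2-\big(\phi'(t_k)+2\gamma d\,\tau_kq_{k+1}\big)t\quad\text{over }[0,d].\tag{14}$$
If $t_k=d$ and $q_{k+1}\ge\frac12$, then $t_{k+1}=d$.

Let $n\le N$ be maximal with $\sum_{j<n}\sigma_j\le1/(4\gamma d^2)$. By induction, for $k<n$,
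$$q_{k+1}=1-2\gamma d^2\sum_{j\le k}\sigma_j\ge\tfrac12\qquad\text{and}\qquad t_{k+1}=d.$$
So $t_0=\dots=t_n=d$.

If $n<N$, then $\sum_{j\le n}\sigma_j>1/(4\gamma d^2)$. The condition on the parameters gives
$$\sum_{k=n}^{N-1}\tau_k\le4\gamma d^2\rho\,(n+1)(N-n)\le\gamma\rho d^2(N+1)^2.$$
The optimality condition for (14) shows that $\phi'(t_{k+1})\ge\phi'(t_k)-\gamma\tau_kd$. This inequality is trivial when $t_{k+1}=d$. Hence, for $n\le k\le N$,
$$\phi'(t_k)\ge\phi'(d)-\gamma^2\rho d^3(N+1)^2=\phi'(d)-\tfrac{r-1}2d^{r-1}\ge\phi'(d/2),$$
where the last step uses (13).

Thus every $x=(1,t)$ in the convex hull of the iterates has $t\ge d/2$. We conclude that $\|x-\bar x\|\ge d/2$ and
$$\mathcal B_X(\bar x,x)=\int_0^ts\,\phi''(s)\,ds\ge\frac{r-1}r\Big(\frac d2\Big)^r.$$
Since $d\asymp N^{-2/(4-r)}$, the proof is complete. ∎

If $\mu$ is not adapted to $N$, the loss is much larger and occurs on a single problem.

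**Example 10.** In $X=(\mathbb R^2,\|\cdot\|_r)$ let $f(1,t)=\frac\gamma2t^2$ for $t\in\mathbb R$, and $f=+\infty$ off this line. Let $g=0$ and $x_0=(1,1)$. Then $x_k=(1,t_k)$ with $t_k\in(0,1]$, and $\zeta_k=\phi'(t_k)$ satisfies
$$\zeta_k-\zeta_{k+1}=\gamma\tau_kt_{k+1}\le\gamma\tau_k\zeta_{k+1}^{1/(r-1)}.$$
Put $\beta=(2-r)/(r-1)$. Convexity of $\zeta\mapsto\zeta^{-\beta}$ gives $\zeta_{k+1}^{-\beta}\le\zeta_k^{-\beta}+\beta\gamma\tau_k$. Together with (13), this yields
$$\|x_N-\bar x\|\ge2^{-1/(r-1)}\Big(1+\beta\gamma\sum_{k<N}\tau_k\Big)^{-1/(2-r)}.$$
For rule (1) with fixed $\mu$ and $\tau_0$, the error is therefore at least $c(\log N)^{-1/(2-r)}$. For constant steps it is at least $cN^{-1/(2-r)}$. Here $g^*=\chi_{\{0\}}$ satisfies (B) with any constant. So the linear convergence of [10, Theorem 6] also fails if $f$ satisfies only (N).

**Remark 11.** Theorem 9(ii) limits Algorithm 1 with the stated step sizes. It does not limit all methods. For Euclidean $Y$, the dual method in Theorem 8(ii) gives $\|x_N-\bar x\|^2=O(N^{-2})$ under (N), by the same proof. That method evaluates $(\partial f)^{-1}$, which corresponds to $\tau_k=\infty$.
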